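# A Dichotomy for Online Convex Learning under Drifting Class Imbalance: The Worst-Class Loss versus All Other Symmetric Convex Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers for imbalanced streams are scored by a function of their per-class average losses, such as the balanced error or the G-mean. Ideally they need neither a data buffer nor knowledge of the future class proportions. This study asks which scores permit that. The setting is online convex learning with bounded Lipschitz losses, fixed class-conditional distributions, and an arbitrary arrival order of $K$ classes.

We give a buffer-free gradient method under which every class has average loss at most the optimal worst-class risk plus $\tilde O(\sqrt{K/n_k})$, where $n_k$ is its own instance count. We then prove that, among continuous, convex, monotone and symmetric metrics, only functions of the worst-class loss admit a square-root rate. For every other metric, the worst-case regret does not vanish when $K\ge3$. When $K=2$ and the horizon is unknown, it is $\Omega(t^{-1/4})$ at infinitely many rounds $t$, even if the class priors stay between 49% and 51%.

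For the two-class G-mean we attain this exponent, provided some model is no worse than a coin flip on both classes. For the two-class balanced error, the optimal rate with unknown horizon is $(\log t)^{-1+o(1)}$ on streams in which each class has $\Omega(\sqrt t)$ instances.

## 1 Introduction

In fault diagnosis, intrusion detection and similar applications, instances arrive one at a time, the important classes are rare, and their frequencies change. Accuracy says little about such streams. Learners are instead evaluated by averaging their online losses within each class and combining the averages, usually through the balanced error or the G-mean [Wang *et al.*, 2018].

The usual remedies are resampling and cost-sensitive weighting, which require a buffer, a sampling rate or a cost. Zhou *et al.* [2023] proposed Online Harmonizing Gradient Descent (OHGD) to remove these requirements. It treats the class weights as a feedback controller that equalizes the gradient mass of two classes. Their regret bound, however, concerns the unweighted total loss, and it does not control the loss of a rare class. This leaves open the question behind the method. *Can a one-pass learner, with no buffer and no knowledge of how the imbalance will evolve, match the best fixed model in a class-balanced metric?*

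This paper shows that the answer depends sharply on the metric. We keep the class-conditional distributions fixed, so the best model never changes, and let the labels arrive in any order. Our contributions are the following.

- *Method.* We give a different feedback rule, in which a class receives weight when its losses exceed an automatically tuned target. It stores $O(d+K)$ numbers in dimension $d$.
- *Theoretical guarantee.* Every class reaches the optimal worst-class risk at the square-root rate in its own count. The other classes' counts enter only through logarithms (Theorem 1).
- *Dichotomy.* No symmetric convex metric, other than a function of the worst-class loss, admits this rate, even with unlimited memory (Theorems 4 and 5).
- *Rates for the standard metrics.* For two classes, we give nearly matching bounds for the G-mean and the balanced error. The upper bounds use no buffer.

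| Metric | Classes | Upper bound | Lower bound |
|---|---|---|---|
| Worst-class loss | fixed $K$ | $\tilde O(N^{-1/2})$ | $N^{-1/2}$ |
| Not a function of the worst-class loss | $K\ge3$ | | constant |
| Not a function of the worst-class loss | $2$ | | $N^{-1/4}$ |
| G-mean | $2$ | $\tilde O(N^{-1/4})$ | $N^{-1/4}$ |
| Balanced error | $2$ | $O(1/\log N)$ | $1/(\log N\,(\log\log N)^2)$ |

Table 1: Regret at round $t$, where $N$ is the smallest class count and $\tilde O$ hides powers of $\log t$. The G-mean upper bound assumes a model with both risks at most $1/2$. The last upper bound assumes $N\ge\ln^{13}(2t)$. The last three lower bounds concern learners that do not know the horizon, and hold at infinitely many rounds.

Section 2 reviews earlier work. Section 3 presents the algorithms and their analysis, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Related Work

We describe the closest results and the tools that we borrow.

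### 2.1 Online Learning

Projected online gradient descent with step $M^{-1/2}$ has regret $O(\sqrt M)$ on any $M$ convex Lipschitz functions over a bounded domain [Zinkevich, 2003]. Our class debts are virtual queues, as in constrained online optimization [Yu *et al.*, 2017]. Exponential potentials for such queues appear in [Sinha and Vaze, 2024].

Averaging each coordinate over its own rounds is known as approachability with activation [Lehrer, 2003], [Perchet, 2014]. Kwon *et al.* [2023] obtain coordinate-specific rates for orthants. These results start from a known target set, whereas our target depends on unknown distributions.

Methods for the worst-group risk typically choose which group to sample, or are given a sample budget for each group [Abernethy *et al.*, 2022], [Zhang *et al.*, 2023]. Our learner has no control over arrivals. Online label shift [Wu *et al.*, 2021] uses the same kind of drift as we do, but measures the total loss.

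### 2.2 Learning with Imbalanced Data

Cost-sensitive gradient descent controls the balanced error when the final class ratio is supplied [Wang *et al.*, 2014]. For i.i.d. data, Narasimhan *et al.* [2015] obtain a buffer-free $O(t^{-1/2})$ rate for Lipschitz concave functions of two class-wise rewards. Kotłowski *et al.* [2024], [2026] obtain online rates $O(\log t/t)$ for smooth concave metrics and $\tilde O(t^{-1/2})$ for linear-fractional ones. These also assume i.i.d. data, and hold up to the error of a probability estimator.

On the negative side, Kotłowski *et al.* [2024] show that adversarial inputs can prevent vanishing regret. Blum and Lykouris [2020] find an obstruction for the balanced error on overlapping groups. Our lower bounds need only a drift of the class priors. To our knowledge, neither the dichotomy nor the rates in Table 1 were known under such drift.

## 3 Methodology

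This section formulates the problem, describes the algorithms, and proves the upper bounds.

### 3.1 Problem Formulation

In round $t$ the learner chooses $w_t\in\mathcal W\subset\mathbb R^d$. It then observes an instance $x_t$ with label $y_t\in\{1,\dots,K\}$ and suffers $\ell_t(w_t)$, where $\ell_t=\ell(\cdot\,;x_t,y_t)$.

**Assumption 1.** *The set $\mathcal W$ is compact and convex, with diameter at most $D$. Each $\ell_t$ is convex, takes values in $[0,1]$, and has subgradients of norm at most $1$.*

**Assumption 2.** *The label $y_t$ may depend arbitrarily on the past and on $w_t$. Given all of these, $x_t$ is drawn from a fixed unknown distribution $P_{y_t}$.*

Hinge and logistic losses on bounded data satisfy Assumption 1 after scaling.

Let $F_k(w)=\mathbb E_{x\sim P_k}\ell(w;x,k)$ and $F=(F_1,\dots,F_K)$. After $t$ rounds, class $k$ has count $n_k$, total loss $S_k$, and average loss $L_k=S_k/n_k$, with $L_k=0$ if $n_k=0$. Put $N=\min_kn_k$. Upper bounds are asserted only when the counts in them are positive.

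**Definition 1.** *A metric is a continuous, convex, symmetric and coordinatewise nondecreasing function $\Phi:[0,1]^K\to\mathbb R$. Its regret is*
$$R(t)=\Phi(L_1,\dots,L_K)-\min_{w\in\mathcal W}\Phi(F(w)).$$
*The metric is* harmonizing *if $\Phi(v)$ depends only on $\max_kv_k$.*

The worst-class loss $\max_kv_k$ is harmonizing. The balanced error $\frac1K\sum_kv_k$ and the G-mean loss $1-\prod_k(1-v_k)^{1/K}$ are not.

### 3.2 Harmonizing by Class Debts

Algorithm 1 gives each instance a target loss $\tau$. The debt $Q_k$ records by how much class $k$ has exceeded its targets, and it determines the gradient weight $\sigma$. A very large debt raises an alarm, which certifies that some target was too low.

The level $b$ is the resulting lower bound on the optimal risk. When $b$ rises, past instances turn out to have had unnecessarily low targets. The difference is kept as a credit $c_k$ and spent on higher targets later.

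For later use, some classes may be *capped*, meaning that they have a given constant target $U_k\ge0$. The other classes are *free*.

**Algorithm 1** Debt-Harmonizing Gradient Descent.

```
Input: a bound T on the number of rounds; caps U_k, if any
θ ← D² + 6 ln(2T);  b ← 0;  w ← any point of W
for all k: n_k ← 0, m_k ← 0, Q_k ← 0, c_k ← 1
for each round do
    Play w; observe the class k and the loss ℓ
    n_k ← n_k + 1;  m_k ← m_k + 1
    if k is free then τ ← b + c_k/(n_k+1);  c_k ← c_k·n_k/(n_k+1)
    else τ ← U_k
    η ← min{1, √(θ/m_k)}/6;  σ ← 1/(1 + T·exp(−Q_k))
    Q_k ← max{0, Q_k + η(ℓ(w) − min{τ,1}) − 3η²}
    w ← projection onto W of  w − σ·η·∇ℓ(w)
    if Q_k > θ then                      (alarm: the epoch ends)
        Δ ← min{c_j/n_j : j free, m_j > 0}, or 0 if no such j
        b ← b + Δ;  c_j ← c_j + n_j·Δ for all free j
        m_j ← 0, Q_j ← 0 for all j
end for
```

**The two-class tracker.** Let $\Psi:[0,1]^2\to\mathbb R$ be differentiable and $\mu$-strongly convex, with $\mu\le1$ and partial derivatives in $[0,1]$. The set
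$$\mathcal C=\{v\in[0,1]^2:\ v\ge F(w)\text{ for some }w\in\mathcal W\}$$
is compact and convex, so $\Psi$ has a unique minimizer $v^\Psi$ on it. By monotonicity, $v^\Psi=F(u)$ for some $u\in\mathcal W$.

Call a round a *switch* if its label differs from the previous label, which is taken to be $1$ at the start of a run. Switches alternate between the two classes. Given a bound $T$ on its length, a run of the tracker proceeds in stages $i=0,1,\dots$. Stage $i$ ends with its $2^{i+1}$-th switch.

1. Each stage starts two new copies of Algorithm 1. In copy $j$, class $j$ is free and the other class is capped. Copy $j$ plays, and is updated, exactly when the previous label is $j$.
2. The switches of stage $i$ form $M=2^i$ pairs of losses $(\ell_{s,1},\ell_{s,2})$, one from each class. Consider
$$G_s(w,v,\lambda)=\Psi(v)+\sum_{k=1}^2\lambda_k\big(\ell_{s,k}(w)-v_k\big).$$
In the background, run projected gradient descent on these functions in $(w,v)\in\mathcal W\times[0,1]^2$ and ascent in $\lambda\in[0,2]^2$, with step $M^{-1/2}$. Let $\bar v$ be the average of the $v$-iterates.
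3. Stage $0$ uses caps equal to $1$. Stage $i+1$ uses $U_k=\bar v_k+\varepsilon_M$, with $\varepsilon_M$ given in Lemma 4.

Step 2 is standard saddle-point stochastic approximation [Nemirovski *et al.*, 2009], used for class-wise metrics in [Narasimhan *et al.*, 2015]. The previous label is a familiar baseline predictor in stream mining [Žliobaitė *et al.*, 2015]. Here it ensures that a class pays for estimation error only at switches, which are also the rounds that reduce this error.

**Remarks.** To remove the horizon, we restart on the *blocks* $\{T,\dots,2T-1\}$ for $T=1,2,4,\dots$. Both methods store $O(d+K)$ numbers and access an instance only when it arrives.

### 3.3 Theoretical Justification

Up to Theorem 1, $C$ denotes absolute constants. In the rest of this section it may depend on $D$. Within the lemmas, counts and losses refer to the run under discussion. We write $\bar\tau=\min\{\tau,1\}$.

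**Lemma 1.** *In any epoch of Algorithm 1, the first $m$ instances of a class have total loss at most the sum of their targets plus $8\sqrt{\theta m}$.*

*Proof.* For $m<\theta$, the loss is at most $m\le\sqrt{\theta m}$. Suppose $m\ge\theta$. Index the instances by $i$, let $\ell_i$ be the loss suffered, and put $z_i=\ell_i-\bar\tau_i-3\eta_i$.

The debt stays in $[0,\theta+1/6]$, and its change at instance $i$ is at least $\eta_iz_i$. Hence $\sum_{i=j}^m\eta_iz_i\le\theta+1/6$ for every $j$. Since $\eta_i$ is nonincreasing, setting $1/\eta_0=0$ gives
$$\sum_{i=1}^mz_i=\sum_{j=1}^m\Big(\frac1{\eta_j}-\frac1{\eta_{j-1}}\Big)\sum_{i=j}^m\eta_iz_i\le\frac{\theta+1/6}{\eta_m}\le7\sqrt{\theta m}.$$
Finally, $3\sum_i\eta_i\le\sqrt{\theta m}$. □

**Lemma 2.** *Fix $u\in\mathcal W$, and call a round* unsafe *if $\tau<F_{y_t}(u)$. With probability at least $1-T^{-4}$, every epoch that ends in an alarm contains an unsafe round.*

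*Proof.* Define
$$\psi(Q)=\ln\frac{T+e^Q}{T+1},\qquad V=\tfrac12\|w-u\|^2+\sum_k\psi(Q_k).$$
In a round of class $k$, put $z=\eta(\ell(w)-\bar\tau)-3\eta^2$. Then $|z|\le3\eta/2\le1/4$, so
$$\psi(Q_k+z)-\psi(Q_k)=\ln\big(1+\sigma(e^z-1)\big)\le\sigma(z+z^2).$$
Clipping the debt at zero adds at most $\psi(0)-\psi(-\infty)\le1/T$. By convexity, the gradient step changes $\frac12\|w-u\|^2$ by at most $-\sigma\eta(\ell(w)-\ell(u))+\sigma\eta^2/2$. The change in $V$ is therefore at most
$$\sigma\eta\big(\ell(u)-\bar\tau\big)-\sigma\eta^2/4+1/T.\tag{1}$$

The values $\sigma,\eta,\bar\tau$ are determined before $x_t$ is drawn. In a safe round, Hoeffding's lemma bounds the conditional expectation of $e^{\sigma\eta(\ell(u)-\bar\tau)}$ by $e^{\sigma^2\eta^2/8}$.

Let $i$ count the rounds of an epoch. Stop the process $e^{V-i/T}$ at the end of the epoch, or just before its first unsafe round. By (1), it is a nonnegative supermartingale, and it starts at no more than $e^{D^2/2}$. An alarm forces $V>\theta-\ln(T+1)$. By the maximal inequality, an alarm without an unsafe round has conditional probability at most $(T+1)e^{1+D^2/2-\theta}\le T^{-5}$. There are at most $T$ epochs. □

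**Lemma 3.** *Suppose $F_k(u)\le U_k$ for all capped classes, and let $b^*$ be the maximum of $F_k(u)$ over the free classes. With probability at least $1-T^{-4}$, throughout the run, every free class satisfies*
$$S_k\le n_kb^*+C\sqrt{K\theta n_k\ln(2T)},$$
*and every capped class satisfies the same bound with $U_k$ in place of $b^*$.*

*Proof.* Work on the event of Lemma 2. Within an epoch, the targets of a free class $j$ decrease, and the latest one equals $b+c_j/n_j$. An alarm thus sets $b$ to the smallest free target of the epoch. Only free classes can have unsafe rounds, so that target exists and is below $b^*$. Hence $b\le b^*\le1$ at all times.

For each free class, the updates preserve
$$0<c_k=1+n_kb-\sum_{s:\,y_s=k}\tau_s.\tag{2}$$
Its targets therefore sum to at most $1+n_kb^*$.

It remains to count the epochs. The quantity $(n_k+1)c_k$ starts at $1$, is unchanged between alarms, and never decreases. By (2), it is at most $(T+1)^2$. Each alarm doubles it for the class that attains $\Delta$. So there are at most $2K\log_2(T+1)$ alarms. Sum Lemma 1 over the epochs and apply the Cauchy–Schwarz inequality. □

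**Theorem 1.** *Under Assumptions 1 and 2, run Algorithm 1 on blocks with all classes free. There is a random variable $Z\ge0$ with $\mathbb EZ\le2$ such that, simultaneously for all $t$ and $k$,*
$$L_k\le\min_{w\in\mathcal W}\max_jF_j(w)+C\ln(2t)\sqrt{\frac{K\big(D^2+\ln(2t)\big)}{n_k}}+\frac Z{n_k}.$$

*Proof.* Apply Lemma 3 in each block, with $u$ a minimizer of $\max_jF_j$. Let $Z$ be the total length of the blocks in which its conclusion fails. Then $\mathbb EZ\le\sum_{i\ge0}2^{-3i}\le2$, and these blocks contribute at most $Z$ to $S_k$. Apply Cauchy–Schwarz to the other blocks, of which at most $\log_2(2t)$ have begun. □

**Remarks.** Every Lipschitz harmonizing metric thus has regret $\tilde O(N^{-1/2})$. The exponent is optimal. If the labels are uniform and the losses are fair coin flips that do not depend on $w$, then $\mathbb E\max_kL_k-1/2$ has order $t^{-1/2}$.

The proof uses only that $\mathbb E[\ell_t(u)\mid\text{past},y_t]\le b^*$. The bound therefore survives concept drift, with benchmark $b^*$, as long as one model $u$ satisfies this inequality in every round.

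We now analyze the tracker.

**Lemma 4.** *Let $\varepsilon_M=C\mu^{-1/2}(\ln(2T)/M)^{1/4}$, with $C$ large enough. The probability that a given stage ends with $\|\bar v-v^\Psi\|_\infty>\varepsilon_M$ is at most $T^{-4}$.*

*Proof.* Whether a round is a switch is decided before its instance is drawn. The pairs are therefore independent draws from $P_1\times P_2$, after padding with fresh draws if the run ends early. Adding the regret bounds of the descent and ascent players gives, for all $\lambda\in[0,2]^2$,
$$\sum_sG_s(w_s,v_s,\lambda)-\sum_sG_s(u,v^\Psi,\lambda_s)\le C\sqrt M.$$

Apply Azuma's inequality to $\sum_s(\ell_{s,k}(w_s)-F_k(w_s))$ for $k=1,2$, and to $\sum_{s,k}\lambda_{s,k}(\ell_{s,k}(u)-v^\Psi_k)$. Then use Jensen's inequality and maximize over $\lambda$. With $\bar w$ the average iterate, we obtain, with probability at least $1-T^{-4}$,
$$\Psi(\bar v)+2\sum_k\big(F_k(\bar w)-\bar v_k\big)_+\le\Psi(v^\Psi)+\zeta,\qquad\zeta=C\sqrt{\ln(2T)/M}.$$

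The coordinatewise maximum $v'$ of $\bar v$ and $F(\bar w)$ lies in $\mathcal C$, and $\Psi(v')\le\Psi(\bar v)+\|v'-\bar v\|_1$. Strong convexity now gives
$$\tfrac\mu2\|v'-v^\Psi\|^2+\|v'-\bar v\|_1\le\zeta.$$
Hence $\|\bar v-v^\Psi\|_\infty\le\min\{1,\zeta+\sqrt{2\zeta/\mu}\}\le3\sqrt{\zeta/\mu}$. □

**Lemma 5.** *With probability at least $1-3T^{-3}$, throughout a run of the tracker and for $k=1,2$,*
$$S_k\le n_kv_k^\Psi+C\mu^{-1/2}\ln^{3/2}(2T)\,n_k^{3/4}.$$

*Proof.* Take a union bound, over at most $T$ stages, of Lemma 4 and of Lemma 3 for both copies. On the resulting event, the caps of stage $i\ge1$ satisfy $0\le U_k-v_k^\Psi\le2\varepsilon_{2^{i-1}}$.

An instance of class $k$ that is not a switch goes to copy $k$, where $b^*=v_k^\Psi$. A switch into class $k$ is charged $U_k$, and stage $i$ has at most $2^i$ such switches. If the current stage is $I$, then $n_k\ge2^I-1$. For $n_k\ge1$, the total excess of the caps is thus at most
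$$1+\sum_{i=1}^I2^{i+1}\varepsilon_{2^{i-1}}\le C\mu^{-1/2}\ln^{1/4}(2T)\,n_k^{3/4}.$$
There are $O(\ln(2T))$ copies, so the error terms of Lemma 3 sum to at most $C\ln^{3/2}(2T)\sqrt{n_k}$. □

**Theorem 2.** *Let $K=2$. Under Assumptions 1 and 2, the tracker run on blocks satisfies, for all $t$ and $k$,*
$$L_k\le v_k^\Psi+C\mu^{-1/2}\ln^2(2t)\,n_k^{-1/4}+Z/n_k,$$
*where $Z\ge0$ and $\mathbb EZ\le4$. If some model has both risks at most $1/2$, a fixed choice of $\Psi$ gives G-mean regret $R(t)\le C\ln^2(2t)N^{-1/4}+4Z/N$.*

*Proof.* Define $Z$ as in Theorem 1, and sum Lemma 5 over the blocks using Hölder's inequality. This proves the first claim.

For the G-mean, let $\phi(s)=-\ln(1-s)$ on $[0,3/4]$. Continue it to $[0,1]$ by its second-order Taylor polynomial at $3/4$, so that $\phi(s)\le-\ln(1-s)$ everywhere. The function $\Psi(v)=(\phi(v_1)+\phi(v_2))/8$ is admissible with $\mu=1/8$.

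By assumption, $8\Psi(v^\Psi)\le2\phi(1/2)=\phi(3/4)$, so $v^\Psi\in[0,3/4]^2$. It follows that $v^\Psi$ maximizes $(1-v_1)(1-v_2)$ over $\mathcal C$. If $L_k\le v_k^\Psi+\varepsilon$ for both classes, then $1-L_k\ge(1-4\varepsilon)(1-v_k^\Psi)$, and hence $R(t)\le4\varepsilon$. □

The balanced error has no curvature, so we add a slowly vanishing quadratic regularizer. Its strength is set separately for each class. In round $t$, let $j_k=1+\lfloor\log_2(1+n_k(t-1))\rfloor$, with counts taken over the whole stream, and let
$$\Psi_j(v)=\sum_{k=1}^2\Big(v_k+\frac{(1-v_k)^2}{2j_k}\Big).$$

**Theorem 3.** *Let $K=2$. Under Assumptions 1 and 2, run the tracker for $\Psi_j$, restarting whenever the block or $j=(j_1,j_2)$ changes. There is $Z\ge0$ with $\mathbb EZ\le C$ such that the balanced-error regret satisfies, for all $t$,*
$$R(t)\le\frac C{\ln(2N)}+\frac{C\ln^3(2t)}{N^{1/4}}+\frac ZN.$$

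*Proof.* Write $v^j$ for the minimizer of $\Psi_j$ on $\mathcal C$. Let $v=v^j$ and $v'=v^{j'}$, where $j'=(j_1+1,j_2)$. Optimality gives
$$\Psi_j(v')-\Psi_j(v)\ge\frac{(v_1-v_1')^2}{2j_1},\qquad\Psi_{j'}(v)-\Psi_{j'}(v')\ge0.$$
Adding these inequalities yields $(j_1+1)(v_1-v_1')^2\le(v_1-v_1')(2-v_1-v_1')$. Thus $0\le v_1-v_1'\le2/(j_1+1)$. Also $v_2'\ge v_2$, since otherwise $v'\le v$ would be a second minimizer of $\Psi_j$.

The same holds with the classes exchanged. So, whenever $j\le J$ coordinatewise,
$$v_k^j\le v_k^J+\sum_{j_k<i\le J_k}\frac2i.\tag{3}$$

Let $J$ be the index in round $t+1$. Fewer than $2^{i-1}$ instances of class $k$ arrive while $j_k<i$. By (3), the values $v_k^j$ in force at the instances of class $k$ sum to at most
$$n_kv_k^J+\sum_{i=2}^{J_k}2^i/i\le n_kv_k^J+Cn_k/J_k.$$

Up to round $t$ there are $O(\ln(2t))$ runs, each with $\mu\ge1/\log_2(2t)$. Lemma 5 and Hölder's inequality give
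$$L_k\le v_k^J+C/J_k+C\ln^3(2t)\,n_k^{-1/4}+Z/n_k.$$
Here $Z$ is the total length of the blocks containing a failed run, so $\mathbb EZ\le C\sum_TT^{-2}\ln(2T)\le C$. Finally, the regularizer is at most $1/(2J_1)+1/(2J_2)$, so $v_1^J+v_2^J$ exceeds $\min_w(F_1+F_2)$ by at most this amount. □

## 4 Lower Bounds

In this section the learner may randomize and may store the whole stream.

### 4.1 Settings

**Streams.** All labels below are independent, with deterministic priors $\pi_{k,s}=\Pr(y_s=k)$. Let $\nu_k(t)=\sum_{s\le t}\pi_{k,s}$. Since $|L_k-S_k/\nu_k|\le|n_k-\nu_k|/\nu_k$ and $\operatorname{Var}n_k\le\nu_k$,
$$\Big|\mathbb EL_k-\frac1{\nu_k(t)}\sum_{s\le t}\pi_{k,s}\,\mathbb EF_k(w_s)\Big|\le\nu_k(t)^{-1/2}.\tag{4}$$

**The two-expert problem.** Let $\mathcal W=[0,1]$ and $\ell(w;x,y)=(1-w)x^0+wx^1$, where $x\in\{0,1\}^2$ records the errors of two given classifiers. Independent Bernoulli coordinates realize any affine risks $F_k:[0,1]\to[0,1]$.

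**Metrics.** Constants may now depend on $\Phi$. We use only the following property of a non-harmonizing metric.

**Lemma 6.** *If $\Phi$ is not harmonizing, there are $p\in(0,1)^K$, $q\in(0,\infty)^K$ and $H<\infty$, with $p_2=\dots=p_K$ and $q_2=\dots=q_K$, such that*
$$0\le\Phi(v)-\Phi(p)-\langle q,v-p\rangle\le H\|v-p\|^2.$$
*The left inequality holds for all $v\in[0,1]^K$, and the right one whenever $v_2=\dots=v_K$.*

*Proof.* Put $g(s,z)=\Phi(s,z,\dots,z)$. Some $v$ has $\Phi(v)<g(s,s)$ for $s=\max_kv_k$. By symmetry and monotonicity, $g(s,0)<g(s,s)$. By continuity, the open set
$$\{(s,z):0<z<s<1,\ g(s,0)<g(s,z)\}$$
is nonempty. By Alexandrov's theorem, a convex function has a second-order Taylor expansion at almost every point [Evans and Gariepy, 1992]. Choose such a point $(s,z)$ of $g$ in this set.

Convexity gives $\partial_zg>0$ there. With $\bar s=(s+(K-1)z)/K$, symmetry and convexity give $g(\bar s,\bar s)\le g(s,z)$. The gradient inequality then yields $(K-1)\partial_sg\ge\partial_zg>0$.

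Take $p=(s,z,\dots,z)$, $q_1=\partial_sg$, and $q_k=\partial_zg/(K-1)$ for $k\ge2$. The left inequality holds because averaging coordinates $2,\dots,K$ cannot increase $\Phi$. The right one follows from the Taylor expansion and the boundedness of $g$. □

### 4.2 Three or More Classes

**Theorem 4.** *Let $K\ge3$ and let $\Phi$ be a non-harmonizing metric. There is $c>0$ such that the following holds for infinitely many $t$. For every learner in the two-expert problem, even one that knows $t$, some stream has $\nu_k(t)\ge t/(4K^2)$ for all $k$ and $\mathbb ER(t)\ge c$.*

*Proof.* Take $p,q$ from Lemma 6. Let $h_1=1/q_1$ and $h_k=-1/((K-1)q_k)$ for $k\ge2$, so that $\langle q,h\rangle=0$. For a small $\delta>0$, put
$$F^0(w)=p+\delta(w-\tfrac12)h.$$

Classes 1 and 2 have risks $F_1^0$ and $F_2^0$. In the first $t_0$ rounds the label is uniform on $\{1,2\}$. Let $\bar w$ be the average of $\mathbb Ew_s$ over these rounds. It does not depend on the distributions of the other classes.

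If $\bar w\ge1/2$, set $w^*=0$ and $f=1$. Otherwise set $w^*=1$ and $f=2$. In both cases,
$$q_f\big(F_f(\bar w)-F_f(w^*)\big)\ge\delta/(2K).\tag{5}$$
Give each class $k\ge3$ the risk $F_k(w)=F_k^0(w)+\delta|w-w^*|/q_k$, which is affine on $[0,1]$. Since $|q_fh_f|\le1$, every $w$ satisfies
$$\sum_{k\ne f}q_k\big(F_k(w)-F_k(w^*)\big)\ge(K-3)\,\delta\,|w-w^*|\ge0.\tag{6}$$

Continue for $2K(K-1)t_0$ rounds, with labels uniform on the classes other than $f$. The total length is $t\le2K^2t_0$, and every $\nu_k(t)$ is at least $t_0/2$. Let $\bar w'$ be the average of $\mathbb Ew_s$ over the added rounds.

By (4), up to $O(t_0^{-1/2})$, we have $\mathbb EL_f=F_f(\bar w)$ and $\mathbb EL_k=F_k(\bar w')$ for $k\ge3$. The remaining class $o=3-f$ gives weight $1/(1+4K)$ to the first $t_0$ rounds. Up to the same error, $q_o\mathbb EL_o\ge q_oF_o(\bar w')-\delta/(4K)$. Combining this with (5) and (6),
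$$\langle q,\mathbb EL-F(w^*)\rangle\ge\delta/(4K)-O(t_0^{-1/2}).$$
Since $\langle q,F(w^*)-p\rangle=0$, Lemma 6 gives
$$\mathbb ER(t)\ge\delta/(4K)-H\delta^2\|h\|^2/4-O(t_0^{-1/2}).$$
Fix $\delta$ small and let $t_0$ grow. □

### 4.3 Two Classes

With two classes, the obstruction is the cost of changing the trade-off between them. If class 1 becomes more frequent, then $L_1$ weights recent rounds more heavily than $L_2$ does. A move in favor of class 2 therefore raises $L_1$ before it lowers $L_2$.

Fix $t_0\ge20$ and numbers $\gamma_t\in(0,1]$, for $t>t_0$, with $1\le\gamma_t/\gamma_{t+1}\le1+1/(2t)$. Use equal priors up to round $t_0$, and afterwards let
$$\frac{\pi_{1,t}}{\pi_{2,t}}=(1+\gamma_t)\frac{\nu_1(t-1)}{\nu_2(t-1)}.\tag{7}$$
Put $\beta_t=\pi_{2,t}/\nu_2(t-1)$ and $\alpha_t=\pi_{1,t}/\nu_1(t-1)=(1+\gamma_t)\beta_t$. Since $1/\beta_t=t-1+\gamma_t\nu_1(t-1)$,
$$\frac1{2(t-1)}\le\beta_t\le\frac1{t-1}\le\alpha_t\le\frac2{t-1}.$$

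We record two consequences.

- Since $1+\beta_t\ge\sqrt{t/(t-1)}$, we have $\nu_1(t)\ge\nu_2(t)\ge\sqrt{tt_0}/2$ for $t\ge t_0$.
- The ratio $\nu_1/\nu_2$ grows by a factor of at most $1+\gamma_t\beta_t$ in round $t$. Hence all priors lie in $[0.49,0.51]$ if
$$\gamma_{t_0+1}+2\sum_{t>t_0}\gamma_t/t\le0.04.\tag{8}$$

For numbers $\xi_s\in[0,1]$, define
$$A_t=\frac1{\nu_1(t)}\sum_{s\le t}\pi_{1,s}\xi_s,\qquad B_t=\frac1{\nu_2(t)}\sum_{s\le t}\pi_{2,s}\xi_s.$$

**Lemma 7.** *Suppose $B_{t_0}\le0.55$, and let $\rho_t\ge0$ satisfy*
$$\frac{\rho_t}{\gamma_{t+1}}+\sum_{s=t_0+1}^t\frac{4\rho_s}{s\gamma_s}\le0.1\quad\text{for all }t>t_0.\tag{9}$$
*Then, for every $\kappa>0$, some $t>t_0$ has $B_t\le0.7$ and $A_t-B_t>\rho_t-\kappa$.*

*Proof.* Let $X_t=A_t-B_t$, so $X_{t_0}=0$. We have $A_t-A_{t-1}=\alpha_t(\xi_t-A_t)$ and $B_t-B_{t-1}=\beta_t(\xi_t-B_t)$. Eliminating $\xi_t$ gives
$$\gamma_t(B_t-B_{t-1})=(1+\alpha_t)X_t-X_{t-1}.$$
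Dividing by $\gamma_t$ and summing,
$$B_t=B_{t_0}+\frac{X_t}{\gamma_{t+1}}+\sum_{s=t_0+1}^t\omega_sX_s,\qquad\omega_s=\frac{1+\alpha_s}{\gamma_s}-\frac1{\gamma_{s+1}}\in\Big[\frac1{2s\gamma_s},\frac4{s\gamma_s}\Big].\tag{10}$$

Suppose the conclusion fails. We show by induction that $B_t\le0.65$ and $X_t\le\rho_t-\kappa$ for all $t>t_0$. If $B_{t-1}\le0.65$, then $B_t\le0.65+\beta_t\le0.7$, and so $X_t\le\rho_t-\kappa$. Now (9) and (10) give
$$B_t\le0.65-\kappa\sum_{s=t_0+1}^t\frac1{2s}.$$
This completes the induction, and it contradicts $B_t\ge0$ for large $t$. □

**Theorem 5.** *Let $K=2$ and let $\Phi$ be a non-harmonizing metric. There is $c>0$ with the following property. For every learner in the two-expert problem that is not told the horizon, and every $t_1$, there are a stream with all priors in $[0.49,0.51]$ and a round $t\ge t_1$ such that $\mathbb ER(t)\ge c\,t^{-1/4}$.*

*Proof.* Take $p,q$ from Lemma 6 and a large $t_0\ge t_1$. Let $\epsilon=c_1t_0^{-1/2}$ and $\delta=c_2\sqrt\epsilon$, for small constants $c_1,c_2$. First run the learner for $t_0$ rounds with equal priors and risks
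$$F_1(w)=p_1+\frac\delta{q_1}\big(w-\tfrac12\big),\qquad F_2(w)=p_2-\frac\delta{q_2}\big(w-\tfrac12\big).$$
We may assume that the average of $\mathbb Ew_s$ is at most $1/2$. Otherwise, exchange the classes and replace $w$ by $1-w$.

In the actual stream, subtract $\epsilon w/q_2$ from $F_2$ and use the priors (7). This changes one Bernoulli mean by $O(\epsilon)$, and that mean is bounded away from $0$ and $1$. The two laws of the first $t_0$ rounds thus have Kullback–Leibler divergence $O(t_0\epsilon^2)$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $0.05$. Taking $\xi_s=\mathbb Ew_s$ in the actual stream, we get $B_{t_0}\le0.55$.

For small $c_2$ and large $t_0$, Lemma 6 gives
$$\Phi(F(1))\le\Phi(p)-\epsilon+O(\delta^2+\epsilon^2)\le\Phi(p)-0.9\epsilon.$$
Choose $\gamma_t=(t_0/t)^{1/8}/500$ and $\rho_t=(t_0/t)^{1/4}/200000$. The left sides of (8) and (9) are at most $17/500$ and $34/400$, so both conditions hold. By Lemma 6 and (4),
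$$\mathbb ER(t)\ge\delta(A_t-B_t)+\epsilon(0.9-B_t)-O(t^{-1/2}).\tag{11}$$

Lemma 7 with $\kappa=0.2\epsilon/\delta$ provides $t>t_0$ with $\mathbb ER(t)\ge\delta\rho_t-O(t^{-1/2})$. Since $\delta t_0^{1/4}$ is a positive constant, this is at least $c\,t^{-1/4}$ when $t_0$ is large. □

**Remarks.** Theorems 1, 4 and 5 establish the dichotomy. For the G-mean, Lemma 6 holds at $p=(1/4,1/4)$. The hard instances then satisfy the assumption of Theorem 2, so its exponent $1/4$ is optimal.

### 4.4 Unrestricted Classifiers

In Theorems 4 and 5 the learner must play a model in the given set $\mathcal W$. Slow rates also occur for the 0-1 loss when every prediction rule is allowed. Take two classes and a finite feature set. Let $w^x\in[0,1]$ be the probability of predicting class 2 on feature $x$, and let the loss be the probability of error. Every online classification rule has this form.

**Theorem 6.** *Consider the balanced error with one binary feature. Fix any learner that is not told the horizon, and any $t_1$.*

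*(a) Let $r(t)\ge0$ tend to zero, with $\sum_tr(t)/t<\infty$. There is a stream with $\nu_k(s)\ge\sqrt s/2$ for all $k,s$ on which $\mathbb ER(t)>r(t)$ for some $t\ge t_1$.*

*(b) Let $a>0$. There is a stream with all priors in $[0.49,0.51]$ on which $\mathbb ER(t)>(\ln t)^{-2-a}$ for some $t\ge t_1$.*

*Proof.* Take a large $t_0\ge t_1$. First let $P_1(x=1)=P_2(x=1)=1/4$, so that $F_1+F_2=1$. Over $t_0$ rounds with equal priors, one class has average expected risk at most $1/2$. Call it class 1.

Now set $P_2(x=1)=1/4-\epsilon$ with $\epsilon=1/(20t_0)$, and use the priors (7). The law of the first $t_0$ rounds changes by at most $0.05$ in total variation. With $\xi_s=\mathbb EF_1(w_s)$, we therefore have $B_{t_0}\le0.55$. The risks are
$$F_1=\tfrac34w^0+\tfrac14w^1,\qquad F_2=1-F_1-\epsilon(w^0-w^1)\ge1-F_1-\tfrac43\epsilon F_1,$$
and $\min_w(F_1+F_2)=1-\epsilon$. For $t>t_0$ we have $\nu_k(t)\ge\sqrt t$, so (4) gives
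$$2\,\mathbb ER(t)\ge A_t-B_t+\epsilon\big(1-\tfrac43B_t\big)-2t^{-1/4}.$$

Take $\rho_t=2r(t)+2t^{-1/4}$ and $\kappa=\epsilon/15$. Whenever (9) holds, Lemma 7 yields a round with $\mathbb ER(t)>r(t)$.

For (a), choose $\gamma_t=1$. For (b), choose $r(t)=(\ln t)^{-2-a}$ and $\gamma_t=(\ln t)^{-1-a/2}$. In both cases $\rho_t/\gamma_{t+1}\to0$ and $\sum_t\rho_t/(t\gamma_t)<\infty$, so (9) holds for large $t_0$. In case (b), condition (8) and the bound on $\gamma_t/\gamma_{t+1}$ also hold for large $t_0$. □

**Remarks.** On the streams of part (a), Theorem 3 and a Chernoff bound give $\mathbb ER(t)=O(1/\ln t)$. Part (a) rules out $O(1/(\ln t\,(\ln\ln t)^2))$. By contrast, if the final counts are supplied, gradient descent with weights $1/n_k$ has regret $O(N^{-1/2})$. Knowing these counts is thus worth an exponential improvement in the rate.

**Theorem 7.** *Consider the G-mean with three feature values. There is $c>0$ with the following property. For every learner that is not told the horizon, and every $t_1$, some stream with all priors in $[0.49,0.51]$ has $\mathbb ER(t)\ge c\,t^{-1/3}$ for some $t\ge t_1$.*

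*Proof.* On the features $\{1,2,3\}$, take
$$P_1=\big(\tfrac34-\tfrac\delta2,\ \tfrac14-\tfrac\delta2,\ \delta\big),\qquad P_2=\big(\tfrac14-\tfrac\delta2-\epsilon,\ \tfrac34-\tfrac\delta2,\ \delta+\epsilon\big),$$
with $\delta=c_2\sqrt\epsilon$ and the priors of Theorem 5. Then
$$\begin{aligned}F_1&=\tfrac14+\delta(w^3-\tfrac12)+P_1(1)\,w^1-P_1(2)(1-w^2),\\F_2&=\tfrac14-\delta(w^3-\tfrac12)-\epsilon w^3-P_2(1)\,w^1+P_2(2)(1-w^2).\end{aligned}$$

The weights that (4) gives to a round in the two classes differ by a factor less than $2$. Hence, for small $\delta$, the terms in $w^1$ and $1-w^2$ contribute nonnegatively to $\mathbb E(L_1+L_2)$. Use Lemma 6 at $p=(1/4,1/4)$, where $q=(1/2,1/2)$, with the comparator $w=(0,1,1)$. For small $c_2$, this gives (11) with $2\,\mathbb ER(t)$ on the left and $\xi_s=\mathbb Ew_s^3$.

Removing the $\epsilon$ terms from $P_2$ makes the problem symmetric between the classes. Over $t_0$ rounds, this perturbation has divergence $O(t_0\epsilon^2/\delta)$. We can therefore take $\epsilon=c_1t_0^{-2/3}$ with small $c_1$ and obtain $B_{t_0}\le0.55$ as before. The sequence $\rho_t=(t_0/t)^{1/3}/200000$ satisfies (9). Lemma 7 with $\kappa=0.2\epsilon/\delta$ gives a round with $2\,\mathbb ER(t)\ge\delta\rho_t-O(t^{-1/2})=\Omega(t^{-1/3})$. □

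## 5 Conclusion

Feedback on class weights, the idea behind OHGD, can be made to protect every class under arbitrary drift of the imbalance, in one pass and without a buffer. Among symmetric convex metrics, the square-root rate is available only for functions of the worst-class loss. With two classes and an unknown horizon, the G-mean has exponent $1/4$ and the balanced error converges only logarithmically. With more classes, neither has vanishing worst-case regret for learners confined to the model set.

We do not claim that the logarithmic factors or the dependence on $K$ in Theorem 1 are optimal. The rates for multiclass learners that may predict outside the model set also remain open.
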